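\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\GD}{{\rm GD}}
\newcommand{\Triv}{{\rm Triv}}
\newcommand{\bscs}{{\rm bscs}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\brank}{{\rm rank}_\square}
\newcommand{\CF}{{\mathcal{CFC}}}
\newcommand{\bbZ}{{\mathbb{Z}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bbC}{{\mathbb{C}}}
\newcommand{\bbH}{{\mathbb{H}}}

\begin{document}
\title[Word tensors in groups]{Word tensors in groups: a short proof of the fusion cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shutman, Louidor and Tessler showed that the fusion rules of a finite group force many
components of the tensor of a word operation to vanish. This is the basis of their bounds on
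the width which a network needs in order to implement the word. In this work we derive their
result, for all finite groups and all words, from a single identity, which says that a product
of matrices is a linear function of their Kronecker product. The proof takes one paragraph and
uses only textbook representation theory. The same idea gives a sharper cover, which is exact
once constants may be inserted into the word. We also give short proofs of the resulting rank
bounds and, for group multiplication, of the decoupling of gradient descent.
\end{abstract}

\maketitle

\section{Introduction, contribution}
\subsection{Background and motivation}
Operations on finite groups are a convenient test case for the question of what a neural
network learns. Power et al.~\cite{Power} found that networks trained on part of the table of
such an operation may generalize long after they have fitted the training set, and called this
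grokking. The learned weights were then described by Fourier vectors in the cyclic
case~\cite{Gromov}, and by irreducible representations for general groups~\cite{CCN}.

Shutman, Louidor and Tessler~\cite{SLT} extended this study from the product $ab$ to an
arbitrary word $w(a,b)$. They encode the word as a $3$-tensor, whose rank is the least width at
which a certain two-layer model can implement it, and split this tensor along triplets
$(\phi,\psi,\zeta)$ of representations. Their central mathematical
result~\cite[Proposition~4.1]{SLT} states that a triplet can contribute only if $\phi$ occurs in
$\zeta^{\otimes n_a}$ and $\psi$ occurs in $\zeta^{\otimes n_b}$, where $n_a$ and $n_b$ count the
letters $a^{\pm1}$ and $b^{\pm1}$. The triplets which pass this test form the
\emph{combinatorial fusion cover}.

The proof in~\cite{SLT}, which is the only one we know of for general words, goes through four
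auxiliary statements. The tensor is expanded in real orthonormal bases (Proposition~A.1 there).
An induction on the length of the word builds two families of homogeneous polynomials out of
the structure constants of these bases (Observation~A.2). To admit inverse letters, the spaces
of matrix coefficients are shown to be closed under inversion, by locating the trivial
representation in a tensor product (Observations~A.3 and~A.4). A rule for entrywise products of
real matrix coefficients then connects the polynomials with fusion.

\subsection{Contribution}
We give a direct proof which needs none of these steps. The idea is to keep the unitary
matrices of $\zeta$ intact, and to pass to real coordinates only in the last line. The matrix
$\zeta(w(a,b))$ is a product with one factor per letter. If we replace this product by the
Kronecker product, then reordering the letters only permutes the entries, so the $a$'s can be
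separated from the $b$'s. Inverting a letter only conjugates its factor and permutes the
entries again. A weighted sum over $a$ and $b$ thus splits into two Fourier transforms, and
outside the cover one of them is zero. The ordinary product is a linear image of the Kronecker
product, so its weighted sum is zero as well. The complete argument is the first proof in
Appendix~\ref{s:proofs}.

Next, we show that the passage to the Kronecker product loses nothing if arbitrary group
elements may be placed between the letters. This determines exactly which triplets occur in
such words, and sharpens the cover (Proposition~\ref{p:exact}). The proof of the main result
does not use this refinement.

Lastly, we recover the bounds of~\cite{SLT} on the rank of a word tensor, as well as their
character formula, rank bounds and decoupling result for $w=ab$. The ``Suggested General
Principles'' of~\cite{SLT} are observations drawn from examples and experiments, and we make no
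claim about them.

\section{Learning task and model}
\subsection{Words and word tensors}
Throughout, $G$ is a finite group and $(1_g : g\in G)$ is the standard basis of $\bbR^G$. All
inner products are the standard ones. A \emph{word} is a string $w=s_1\cdots s_\ell$, with
$\ell\ge1$, in the letters $a,a^{-1},b,b^{-1}$. We let $n_a$ and $n_b$ be the numbers of letters
$a^{\pm1}$ and $b^{\pm1}$ in it. Substituting $g,h\in G$ for $a,b$ turns each letter into a group
element, still denoted $s_i$, and the word into their product $w(g,h)$. The \emph{word tensor} is
\[
\delta_{G,w}:=\sum_{g,h\in G}1_g\otimes1_h\otimes1_{w(g,h)}\ \in\ (\bbR^G)^{\otimes3}\,.
\]
The same definition applies to any map $G\times G\to G$. For a tensor $T$ and $x,y,z\in\bbR^G$
we write $T(x,y,z):=\langle T,x\otimes y\otimes z\rangle$. In particular,
\begin{equation}\label{e:form}
\delta_{G,w}(x,y,z)=\sum_{g,h\in G}x_g\,y_h\,z_{w(g,h)}\,.
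\end{equation}

\subsection{The Hadamard model}
A weight configuration of width $m$ for the Hadamard model of~\cite{SLT} is a list
$W=(A_i,B_i,C_i)_{i\le m}$ of triplets of vectors in $\bbR^G$. Its tensor and its loss on the
full dataset are
\[
T_W:=\sum_{i=1}^m A_i\otimes B_i\otimes C_i\,,\qquad
\mathcal L(W):=|G|^{-3}\,\|T_W-\delta_{G,w}\|^2\,.
\]
A step of gradient descent with rate $\eta>0$ is $\GD(W):=W-\eta\nabla\mathcal L(W)$. The
\emph{rank} of a tensor is the least number of real pure tensors which sum to it. Thus
$\rank(\delta_{G,w})$ is the least width at which the loss can vanish.

\section{Background on representations, tensors and fusion}
\subsection{Representation theory}
Representations are complex and are given by matrices. We write $d_\pi$, $\chi_\pi$ and $\bar\pi$
for the dimension, character and entrywise conjugate of $\pi$, and $\pi_{ij}\in\bbC^G$ for its
entries. Isomorphic representations are called \emph{versions} of each other. Tensor products
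are Kronecker products, and the empty product is the trivial representation $\Triv$. We use two
classical facts~\cite[Chapters~1--2]{Serre}.
\begin{enumerate}
\item[(F1)] Every representation has a unitary version, and is isomorphic to a direct sum of
irreducibles, which are unique up to order and isomorphism.
\item[(F2)] If $\rho$ ranges over the irreducibles, with one unitary version of each, then the
vectors $\sqrt{d_\rho/|G|}\,\rho_{ij}$ form an orthonormal basis of $\bbC^G$.
\end{enumerate}

\subsection{Basic self-conjugate representations}
The terminology here is that of~\cite{SLT}. A representation $\pi$ is \emph{self-conjugate} if
$\pi\simeq\bar\pi$. It is a \emph{bsc} (basic self-conjugate) if, in addition, it is not a direct
sum of two self-conjugate representations. By~(F1), the bscs are the irreducibles $\rho$ with
$\rho\simeq\bar\rho$, and the sums $\rho\oplus\bar\rho$ for the other irreducibles $\rho$. We
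denote their set, up to isomorphism, by $\bscs(G)$. For any $\pi$, let $\bscs(\pi)$ be the set
of bscs which share an irreducible summand with $\pi$. For self-conjugate $\pi$ these are just
the bsc summands of $\pi$.

Let $R_\pi\subseteq\bbR^G$ be the real span of the vectors $\Re\,\pi_{ij}$ and $\Im\,\pi_{ij}$.
It does not depend on the version of $\pi$, and we have $R_{\bar\pi}=R_\pi$ and
$R_{\pi\oplus\pi'}=R_\pi+R_{\pi'}$. If $\rho$ is an irreducible summand of a bsc $\phi$, then
$R_\phi=R_\rho$, and the complex span of this space is that of the entries of $\rho$ and
$\bar\rho$. Hence~(F2) gives $D_\phi:=\dim R_\phi=d_\phi d_\rho$, as well as the orthogonal
decompositions
\begin{equation}\label{e:decomp}
\bbR^G=\bigoplus_{\phi\in\bscs(G)}R_\phi\,,\qquad R_\pi=\bigoplus_{\phi\in\bscs(\pi)}R_\phi\,.
\end{equation}
The \emph{Fourier transform} of $x\in\bbR^G$ at $\pi$ is the matrix
$\hat x(\pi):=\sum_g x_g\,\pi(g)$. Since $x$ is real, this matrix is zero exactly when
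$x\perp R_\pi$. So by~\eqref{e:decomp},
\begin{equation}\label{e:vanish}
\phi\notin\bscs(\pi)\quad\Longleftrightarrow\quad \hat x(\pi)=0\ \text{ for all }x\in R_\phi\,.
\end{equation}

\subsection{Tensors}
By~\eqref{e:decomp}, the space $(\bbR^G)^{\otimes3}$ is the orthogonal sum of the subspaces
$R_\phi\otimes R_\psi\otimes R_\zeta$. The \emph{bsc$^3$-support} $\bscs^3(T)$ consists of the
triplets $(\phi,\psi,\zeta)$ for which the corresponding component of $T$ is non-zero. A triplet
therefore lies outside the support exactly when $T(x,y,z)=0$ for all $x\in R_\phi$,
$y\in R_\psi$ and $z\in R_\zeta$.

\section{Analysis}\label{s:analysis}
\subsection{Bsc$^3$-support of word tensors}
The combinatorial fusion cover is the set
\[
\bscs^3_\CF(\delta_{G,w}):=\Big\{(\phi,\psi,\zeta)\in\bscs(G)^3:\
\phi\in\bscs\big(\zeta^{\otimes n_a}\big),\ \ \psi\in\bscs\big(\zeta^{\otimes n_b}\big)\Big\}\,.
\]
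The main result is the following.

\begin{proposition}[{\cite[Proposition~4.1]{SLT}}]\label{p:main}
For every finite group $G$ and every word $w$,
\[
\bscs^3(\delta_{G,w})\subseteq\bscs^3_\CF(\delta_{G,w})\,.
\]
\end{proposition}

The proof uses one piece of notation. If $w$ contains the letter $a$ exactly $p$ times and the
letter $a^{-1}$ exactly $q$ times, then for a representation $\pi$ we set
\begin{equation}\label{e:mixed}
\pi_a:=\pi^{\otimes p}\otimes\bar\pi^{\otimes q}\,.
\end{equation}
We define $\pi_b$ in the same way from the letters $b$ and $b^{-1}$.

\begin{corollary}[{\cite[Corollaries~4.2 and~4.3]{SLT}}]\label{c:diag}
Let $(\phi,\psi,\zeta)\in\bscs^3(\delta_{G,w})$. Then $n_a=1$ forces $\phi=\zeta$, and $n_b=1$
forces $\psi=\zeta$, while $\zeta=\Triv$ forces both. When $n_a=n_b=1$, the support is exactly
$\{(\zeta,\zeta,\zeta):\zeta\in\bscs(G)\}$.
\end{corollary}

\subsection{The rank of word tensors}
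A \emph{box} is a product $\Phi\times\Psi\times\Xi$ of non-empty subsets of $\bscs(G)$. Its
\emph{cost} is $\min\{D_\Phi D_\Psi,\,D_\Phi D_\Xi,\,D_\Psi D_\Xi\}$, where
$D_\Phi:=\sum_{\phi\in\Phi}D_\phi$. The \emph{box-rank} $\brank(S)$ of a set $S$ of triplets is
the least total cost of a family of boxes which covers $S$.

\begin{proposition}[{\cite[Proposition~4.4 and Corollary~4.5]{SLT}}]\label{p:rank}
For every $G$ and $w$,
\[
\rank(\delta_{G,w})\le\brank\big(\bscs^3(\delta_{G,w})\big)
\le\brank\big(\bscs^3_\CF(\delta_{G,w})\big)\le|G|(|G|-1)+1\,.
\]
\end{proposition}

\subsection{Exactness of the cover}
The inclusion in Proposition~\ref{p:main} can be strict~\cite{SLT}. To see what the cover does
measure, we insert constants $t=(t_1,\dots,t_{\ell-1})\in G^{\ell-1}$ into the word and consider
the operation
\[
w_t(g,h):=s_1\,t_1\,s_2\,t_2\cdots t_{\ell-1}\,s_\ell\,.
\]

\begin{proposition}\label{p:exact}
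Let $\phi,\psi,\zeta\in\bscs(G)$ and let $\rho$ be an irreducible summand of $\zeta$. Then
$(\phi,\psi,\zeta)\in\bscs^3(\delta_{G,w_t})$ for some $t\in G^{\ell-1}$ if and only if
\[
\phi\in\bscs(\rho_a)\qquad\text{and}\qquad\psi\in\bscs(\rho_b)\,.
\]
\end{proposition}

When $\zeta$ is irreducible, this is the condition which defines the fusion cover. So if all
characters of $G$ are real, as for symmetric and dihedral groups, the cover is precisely the
union of the supports of the $\delta_{G,w_t}$. When $\zeta=\rho\oplus\bar\rho$, the condition can
be stronger, and it applies to $w$ itself on taking every $t_i$ to be the identity. For example,
let $w=a^2b$ and let $\rho$ be one-dimensional and not real. The triplet $(\Triv,\zeta,\zeta)$
belongs to the fusion cover, but it is not in the support, because $\rho_a=\rho^2\ne\Triv$.

\section{The case of group multiplication}\label{s:mult}
In this section $w=ab$. By Corollary~\ref{c:diag},
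\begin{equation}\label{e:diag}
\delta_{G,w}=\sum_{\phi\in\bscs(G)}\delta_\phi\,,\qquad
\delta_\phi\in R_\phi\otimes R_\phi\otimes R_\phi\,.
\end{equation}

\subsection{The components and their ranks}
A bsc is of \emph{type I} if it is irreducible and has a real version, of \emph{type II} if it
is reducible, and of \emph{type III} otherwise. For the next statement only, we need one more
classical fact~\cite[Sections~12.2 and~13.2]{Serre}. Here $\bbH$ denotes the quaternions.
\begin{enumerate}
\item[(F3)] If $\phi$ is a bsc of dimension $d$, then the real algebra spanned by $\phi(G)$ is
isomorphic to $M_d(\bbR)$, $M_{d/2}(\bbC)$ or $M_{d/2}(\bbH)$, for type I, II or III respectively.
\end{enumerate}
Let $m_d$ be the rank of the multiplication tensor of $M_d(\bbR)$.

\begin{proposition}[{\cite[Propositions~5.1 and~5.2]{SLT}}]\label{p:mult}
For a bsc $\phi$ of dimension $d$,
\begin{equation}\label{e:char}
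(\delta_\phi)_{g,h,c}=\frac{D_\phi}{d\,|G|}\,\chi_\phi(ghc^{-1})\quad;\qquad g,h,c\in G\,.
\end{equation}
Moreover, $\rank(\delta_\phi)$ is at most $m_d$, $3m_{d/2}$ or $8m_{d/2}$, for type I, II or III
respectively.
\end{proposition}

\subsection{Decoupling of dynamics}
A configuration $W$ is \emph{mono-bsc-aligned} if each index $i$ carries a label
$\phi_i\in\bscs(G)$ such that $A_i,B_i,C_i\in R_{\phi_i}$. We allow these vectors to be zero. Let
$W_\phi$ be the configuration formed by the indices with label $\phi$.

\begin{proposition}[{\cite[Proposition~5.5]{SLT}}]\label{p:gd}
If $W$ is mono-bsc-aligned, then for every $n\ge0$ so is $\GD^n(W)$, with the same labels.
Moreover, $(\GD^n(W))_\phi=\GD^n(W_\phi)$ for every label $\phi$.
\end{proposition}

\section{Related work}
\subsection{Fourier analysis of word maps}
The closest work is~\cite{SLT}, to which all the results above except
Proposition~\ref{p:exact} are due. Its Observation~A.2 already identifies the separation of $a$
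from $b$ as the reason for the cover. Our contribution is to obtain this separation at once
from the Kronecker product.

The tools we use are classical. Expanding a unitary representation of a word into matrix
entries, with inverse letters turned into conjugates, is the method by which Parzanchevski and
Schul~\cite{PS} compute averages of characters over word maps, a subject which goes back to
Frobenius. Rewriting traces of words as traces on a larger space is likewise a standard step in
computing such averages; see e.g.~\cite{PR}. Jeronimo, Mittal and Roy~\cite[Lemma~4.7]{JMR}
describe the Fourier support of functions of words in which no variable is repeated. One could
also reach Proposition~\ref{p:main} from their lemma, by giving every letter its own variable
and then identifying variables. The proof given here needs no such intermediate result.

\subsection{Efficient multiplication in algebras}
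The study of $m_d$ began with Strassen~\cite{Strassen}, and bounding the rank of a group algebra
through its simple factors is standard~\cite{BCS}. The use of three real products for complex
multiplication is usually attributed to Gauss. For eight products in the quaternion case, see
Howell and Lafon~\cite{HL}. The two algorithms in our proof are those used in~\cite{SLT}. We
only present them in a common form, which can be checked from the multiplication tables.

\subsection{Learning group operations}
Later work on this topic includes analyses of training dynamics for group
multiplication~\cite{HWZCY} and for products of sequences of group elements~\cite{MKMAM}, and a
study of grokking in finite-dimensional algebras~\cite{NDR}.

\section{Summary and Discussion}
\subsection{Summary}
The fusion cover follows from the factorization~\eqref{e:key} below and the orthogonality of
matrix coefficients. The proof applies equally to words in more variables, with one Fourier
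transform for each variable.

\subsection{The order of the letters}
In~\eqref{e:key}, the order of the letters enters only through the linear map $L$. Any
vanishing beyond the cover is therefore caused by the kernel of $L$. By
Proposition~\ref{p:exact}, a further improvement on the condition given there must use a
property of the word which is lost when constants are inserted. It would be interesting to find
such a property which can be read off the word.

\appendix
\section{Proofs of statements}\label{s:proofs}
\subsection{Proofs for Section~\ref{s:analysis}}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Let $(\phi,\psi,\zeta)$ lie outside the cover, take $\zeta$ unitary, and let $x\in R_\phi$ and
$y\in R_\psi$. An entry of $\zeta(w(g,h))=\zeta(s_1)\cdots\zeta(s_\ell)$ is a sum of products, each
containing one entry of every factor. Since $\zeta(c^{-1})_{ij}=\bar\zeta(c)_{ji}$ for all
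$c\in G$, each such product is an entry of $\zeta_a(g)\otimes\zeta_b(h)$, in the
notation~\eqref{e:mixed}, at a position which does not depend on $g$ or $h$. Thus there is a
linear map $L$ with $\zeta(w(g,h))=L\big(\zeta_a(g)\otimes\zeta_b(h)\big)$ for all $g,h$, and so
\begin{equation}\label{e:key}
\sum_{g,h\in G}x_g\,y_h\,\zeta(w(g,h))=L\big(\hat x(\zeta_a)\otimes\hat y(\zeta_b)\big)\,.
\end{equation}
As $\bar\zeta\simeq\zeta$, we have $\zeta_a\simeq\zeta^{\otimes n_a}$ and
$\zeta_b\simeq\zeta^{\otimes n_b}$. By~\eqref{e:vanish}, one of the two Fourier transforms on the
right is therefore zero. By~\eqref{e:form}, taking real and imaginary parts of the entries on
the left gives $\delta_{G,w}(x,y,z)=0$ for $z=\Re\,\zeta_{ij}$ and $z=\Im\,\zeta_{ij}$. These
vectors span $R_\zeta$, so the triplet is not in the support.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:diag}]
The restrictions follow from Proposition~\ref{p:main}, as $\bscs(\zeta)=\{\zeta\}$ and
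$\Triv^{\otimes n}=\Triv$. If $n_a=n_b=1$, then $w$ maps onto $G$. For $0\ne z\in R_\zeta$ we then
have $\delta_{G,w}(1_g,1_h,z)=z_{w(g,h)}\ne0$ for some $g,h$. So some triplet in the support ends
in $\zeta$, and it can only be $(\zeta,\zeta,\zeta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rank}]
We argue as in~\cite{SLT}. Given boxes which cover the support, assign each triplet of the
support to one box containing it. The components assigned to $\Phi\times\Psi\times\Xi$ sum to a
tensor in a product of spaces of dimensions $D_\Phi$, $D_\Psi$ and $D_\Xi$. Expanding this tensor
in bases of the two smallest spaces shows that its rank is at most the cost of the box. This
proves the first inequality, and the second follows from Proposition~\ref{p:main}. For the third,
the fusion cover lies in the union of $\{\Triv\}^3$, of cost $1$, and
$\bscs(G)^2\times(\bscs(G)\setminus\{\Triv\})$, of cost $|G|(|G|-1)$. The latter box is omitted
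when $|G|=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exact}]
Take $\rho$ unitary. For $x\in R_\phi$, $y\in R_\psi$ and complex $d_\rho\times d_\rho$ matrices
$M_1,\dots,M_{\ell-1}$, consider the matrix
\[
F:=\sum_{g,h\in G}x_g\,y_h\;\rho(s_1)\,M_1\,\rho(s_2)\cdots M_{\ell-1}\,\rho(s_\ell)\,.
\]
Since $R_\zeta=R_\rho$, the triplet lies in none of the supports exactly when $F=0$ for all $x,y$
and all $M_r\in\rho(G)$. The entries of $\rho$ are linearly independent by~(F2), so $\rho(G)$
spans all matrices over $\bbC$. As $F$ is linear in each $M_r$, it is equivalent to let the $M_r$
range over the matrix units.

If $M_r$ is the matrix unit at position $(j_r,i_{r+1})$ for each $r$, then the $(i_1,j_\ell)$
entry of $F$ is
\[
\sum_{g,h\in G}x_g\,y_h\prod_{r=1}^{\ell}\rho(s_r)_{i_rj_r}\,.
\]
By unitarity, as the indices vary, these numbers are precisely the entries of
$\hat x(\rho_a)\otimes\hat y(\rho_b)$. This product vanishes for all $x,y$ if and only if
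$\hat x(\rho_a)=0$ for all $x\in R_\phi$ or $\hat y(\rho_b)=0$ for all $y\in R_\psi$. Now
apply~\eqref{e:vanish}.
\end{proof}

\subsection{Proofs for Section~\ref{s:mult}}

\begin{proof}[Proof of Proposition~\ref{p:mult}]
By~\eqref{e:diag}, we obtain $\delta_\phi$ from $\delta_{G,w}$ by projecting the third factor
alone onto $R_\phi$. So $(\delta_\phi)_{g,h,c}$ is the $c$-th coordinate of the projection of
$1_{gh}$. Let $\rho$ range over unitary versions of the irreducible summands of $\phi$, all of
which have dimension $D_\phi/d$. By~(F2), this coordinate is
\[
\sum_\rho\frac{d_\rho}{|G|}\sum_{i,j}\overline{\rho(gh)_{ij}}\;\rho(c)_{ij}
=\frac{D_\phi}{d\,|G|}\,\overline{\chi_\phi(ghc^{-1})}\,.
\]
Since $\chi_\phi$ is real, this is~\eqref{e:char}.

Consequently $\delta_\phi(x,y,1_c)$ is a constant multiple of
$\Tr\big(\hat x(\phi)\,\hat y(\phi)\,\phi(c^{-1})\big)$. As a bilinear map, $\delta_\phi$ is thus
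the multiplication of the algebra in~(F3), composed with real linear maps on its inputs and
output. Such compositions do not increase rank. Also, $M_n(K)=M_n(\bbR)\otimes_\bbR K$, and
tensoring two decompositions multiplies their lengths. It remains to show that multiplication
has rank at most $3$ in $K=\bbC$ and at most $8$ in $K=\bbH$.

Consider a bilinear map with a table of the form $(e_u,e_v)\mapsto f_{u+v}$, where
$u,v\in\bbZ_2^r$. Its rank is at most $2^r$, because the $2^r$ characters $\chi$ of $\bbZ_2^r$ are
real and
\[
f_{u+v}=\sum_\chi\chi(u)\,\chi(v)\,\Big(2^{-r}\sum_{u'}\chi(u')f_{u'}\Big)\,.
\]
Changing one cell of a table adds one pure tensor. For $\bbC$, take $r=1$ and $e=f=(1,i)$. Only
the cell $(i,i)$ must be changed, which gives rank at most $2+1$. For $\bbH$, take $r=2$,
$e=(1,i,j,k)$ and $f=(-1,i,j,k)$, both indexed by $00,10,01,11$. Only the cells $(1,1)$, $(j,i)$,
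$(k,j)$ and $(i,k)$ must be changed, which gives rank at most $4+4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gd}]
By~\eqref{e:diag} and alignment, the residual $T_W-\delta_{G,w}$ is the sum over $\bscs(G)$ of
the tensors $E_\phi:=T_{W_\phi}-\delta_\phi\in R_\phi\otimes R_\phi\otimes R_\phi$, where
$T_{W_\phi}=0$ if $\phi$ is not a label. If the index $i$ has label $\phi$, then for every
$x\in\bbR^G$,
\[
\langle\nabla_{A_i}\mathcal L(W),x\rangle
=2|G|^{-3}\,(T_W-\delta_{G,w})(x,B_i,C_i)=2|G|^{-3}\,E_\phi(x,B_i,C_i)\,,
\]
since $B_i\perp R_\psi$ for $\psi\ne\phi$. The right-hand side vanishes for $x\perp R_\phi$, so the
gradient lies in $R_\phi$. It is also unchanged when $W$ is replaced by $W_\phi$. The same holds
for $B_i$ and $C_i$. This proves both claims for one step, and hence for any number of steps.
\end{proof}

\end{document}
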